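# On the volume relaxation of the $d$-dimensional Knapsack Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of packing, without rotation, a most profitable subset of given $d$-dimensional boxes into a larger box, in which each of them fits individually. Replacing every box by its volume gives a one-dimensional Knapsack Problem. We show that the worst-case ratio of the resulting upper bound is exactly $1/(2^d-1)$ for every $d$, and that boxes of total volume at most $V\ge 1$ always fit into $\lceil 2^dV\rceil-1$ unit cubes, which is best possible. We also extend a theorem of Steinberg to all dimensions: boxes that are sufficiently flat in one common direction fit into a container whenever their total volume is at most $2^{1-d}$ times its volume. Finally, for $d\ge 250$, we prove that the volume-and-height bound for Strip Packing has worst-case ratio exactly $2^{d-1}$.

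*Keywords:* Multidimensional packing; Volume bound; Worst-case performance; Bin packing; Strip packing

## 1. Introduction

In the *$d$-dimensional (geometric) Knapsack Problem* ($d$KP) we are given a set $N=\{1,\dots,n\}$ of boxes, called *items*. Item $j$ has sides $w_{1j},\dots,w_{dj}\in(0,1]$, volume $v_j:=\prod_i w_{ij}$ and profit $p_j>0$. We look for a most profitable subset whose members can be translated into the unit cube so that their interiors are disjoint. Since items are not rotated, a knapsack with any other side lengths reduces to the unit cube by scaling the axes.

Two related problems require all items to be packed. In *Bin Packing* one minimizes the number of unit cubes (*bins*). In *Strip Packing* one minimizes the height of a container with base $[0,1]^{d-1}$. Throughout, we write $v(S):=\sum_{j\in S}v_j$, and likewise for other item attributes.

The simplest bounds for these problems forget the shape of the items and keep only their volume. For $d=2$, Caprara and Monaci [2] determined how much is lost in this way: the optimum of 2KP is at least $1/3$ of the value of the area relaxation, and the constant is tight. They pack rectangles of total area at most 1 into a strip of height 2 by a theorem of Steinberg [13], and then cut the strip into three bins. Steinberg's theorem is planar, so this raises two questions. What is the exact ratio in dimension $d$, and what takes the place of Steinberg's theorem there?

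Most earlier work in this direction concerns $d=3$. Martello, Pisinger and Vigo [9] pack any set $S$ into $8v(S)+O(1)$ bins; the planar case is treated in [10]. For Strip Packing with maximum item height $h_{\max}$, Li and Cheng [8] obtain height $4v(S)+8h_{\max}$, Diedrich et al. [5] obtain $4v(S)+2h_{\max}$, and Buchwald and Scheithauer [1] obtain an absolute ratio of 5. The additive terms matter here, because the relaxation of $d$KP selects a set of volume at most 1.

For 3KP, approximation ratios $1/9-\varepsilon$, $1/8-\varepsilon$ and, with more elaborate techniques, $1/7-\varepsilon$ are given in [5]. Jansen et al. [6] reach $29/139-\varepsilon$, measured against the optimum and not against the relaxation. For general $d$, the best published guarantee that we know of is the $(1-\varepsilon)3^{-d}$ of Sharma [12]. See [7] for a recent account of three-dimensional packing. We are not aware of an exact analysis of the relaxation of $d$KP for any $d\ge3$.

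In Section 2 we prove that the worst-case ratio is $1/(2^d-1)$ in every dimension. The argument is short and does not use Steinberg's theorem, even for $d=2$. It also gives the exact worst-case number of bins for every total volume $V\ge1$, and a $(1-\varepsilon)/(2^d-1)$-approximation algorithm for $d$KP.

In Section 3 we turn to the second question. For every $d\ge2$ we show that height $2^{d-1}v(S)$ suffices, with no additive term, as soon as $v(S)\ge4h_{\max}$. The coefficient $2^{d-1}$ cannot be lowered. For $d\ge250$ we prove the full analogue of Steinberg's strip bound, namely that height $2^{d-1}\max\{v(S),h_{\max}\}$ always suffices.

## 2. The volume relaxation

For an instance $I$ of $d$KP with optimal value $OPT(I)$, let

$$U_{\rm KP}(I):=\max\Big\{\sum_{j\in N}p_jx_j:\ \sum_{j\in N}v_jx_j\le1,\ x\in\{0,1\}^N\Big\},\tag{1}$$

and let $U_{\rm CKP}(I)$ be the same maximum over $x\in[0,1]^N$. As in [2], the worst-case ratio of an upper bound $U$ is $r(U):=\inf_I OPT(I)/U(I)$. For a lower bound $L$ in a minimization problem it is $r(L):=\sup_I OPT(I)/L(I)$.

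We first set up a tool that is used in both sections. Call $y_j:=w_{1j}$ the *thickness* of item $j$, and call the $(d-1)$-dimensional box with sides $w_{2j},\dots,w_{dj}$ its *projection*. A packing of the projections of items of thickness at most $t$ gives a packing of the items themselves in a *slab* of thickness $t$.

Suppose the items of a set $S$ carry weights $u_j>0$. Number them so that $y_1\ge y_2\ge\cdots$, put $t_j:=u_1+\dots+u_j$ with $t_0:=0$, and associate with item $j$ the interval $[t_{j-1},t_j)$. The *profile* of $S$ is the function $y(t)$ that equals $y_j$ on the interval of item $j$ and is $0$ for $t\ge u(S)$. It is nonincreasing, and $y_j\le y(t)$ whenever $t_j>t$. Moreover,

$$\int_0^\infty y=\sum_{j\in S}u_jy_j,\qquad \sum_{k\ge1}y(t+kq)\le\frac1q\int_t^\infty y\quad(t\ge0,\ q>0).\tag{2}$$

The inequality is the charging argument behind Next-Fit Decreasing Height [3], and recursion on slabs goes back to the packing of cubes by Meir and Moser [11]. To get an exact result, we cut the profile at the integers and collect the items that are cut in one additional bin.

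**Lemma 1.** *Every item set $S$ with $v(S)\le1$ can be packed into $2^d-1$ bins, using $O(dn\log n)$ arithmetic operations.*

**Proof.** We use induction on $d$, the case $d=1$ being clear. For $d\ge2$, let $u_j$ be the volume of the projection of item $j$. By (2),

$$\sum_{k\ge1}y(k)\le v(S)\le1.\tag{3}$$

For $k=0,1,\dots$, let $G_k$ be the set of items whose interval is contained in $[k,k+1)$. Let $C$ be the set of the remaining items. Since $u(G_k)\le1$, the projections of $G_k$ can be packed into $b:=2^{d-1}-1$ unit cubes of dimension $d-1$. Hence $G_k$ fits into $b$ slabs of thickness $y(k)$.

The slabs of $G_0$ take $b$ bins. For $l=1,\dots,b$, the $l$th slabs of $G_1,G_2,\dots$ fit side by side in one bin by (3), so these sets take $b$ further bins.

Finally, the interval of each $j\in C$ has a positive integer $k$ in its interior, and then $y_j=y(k)$. Different items give different integers. By (3), the items of $C$ fit side by side in a single bin. The total is $2b+1=2^d-1$.

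Each level of the recursion sorts and scans disjoint subsets of $S$, and only nonempty slabs need to be stored. This gives the stated number of operations. □

**Proposition 1.** *For every $d\ge1$, $r(U_{\rm KP})=1/(2^d-1)$ and $r(U_{\rm CKP})=1/2^d$.*

**Proof.** By Lemma 1, an optimal solution of (1) splits into $2^d-1$ feasible sets. One of them has profit at least $U_{\rm KP}/(2^d-1)$. The continuous problem has an optimal solution with at most one fractional item, and this item forms one more feasible set.

For tightness, take $2^d$ cubes of side $1/2+\delta$ and profit 1. No two of them fit together, so $OPT=1$. For small $\delta>0$ we have $U_{\rm KP}=2^d-1$, and $U_{\rm CKP}$ tends to $2^d$ as $\delta\to0$. □

The packings of Lemma 1 are obtained by $d$ stages of guillotine cuts followed by trimming. Proposition 1 therefore also holds if only such patterns are allowed.

**Proposition 2.** *For every $\varepsilon>0$, a solution of $d$KP of value at least $(1-\varepsilon)U_{\rm KP}/(2^d-1)$ can be found in time polynomial in the input size and in $1/\varepsilon$, even if $d$ is part of the input.*

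**Proof.** Solve (1) within a factor $1-\varepsilon$ by a fully polynomial approximation scheme for the one-dimensional Knapsack Problem. Apply Lemma 1 to the selected set and return the most profitable bin. □

For Bin Packing, let $L_{\rm BPP}$ be the optimal value of the one-dimensional instance with item sizes $v_j$.

**Proposition 3.** *For every $d\ge1$, $r(L_{\rm BPP})=2^d-1$. Moreover, for every real $V\ge1$, the largest number of bins needed by an item set of volume at most $V$ is $\lceil2^dV\rceil-1$.*

**Proof.** Applying Lemma 1 to each one-dimensional bin gives $r(L_{\rm BPP})\le2^d-1$.

Suppose that a set of volume at most $V$ has an optimal packing with $b\ge2^dV$ bins. Then $b\ge2^d$, and the $2^d$ least loaded bins contain volume at most $2^dV/b\le1$. Lemma 1 repacks their contents into $2^d-1$ bins, a contradiction. Hence $b\le\lceil2^dV\rceil-1$.

Conversely, $\lceil2^dV\rceil-1$ cubes of side slightly above $1/2$ have volume at most $V$ and need one bin each. The case $V=1$ shows that the bound on $r(L_{\rm BPP})$ is attained. □

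## 3. Volume conditions for feasibility

We now ask when volume alone certifies that a set fits into a *single* container. As in [2], it is convenient to phrase feasibility in terms of Strip Packing.

In this section, $h_j:=w_{dj}$ is the *height* of item $j$ and may be any positive number. The other sides form its *base* and remain in $(0,1]$. We denote by $H(S)$ the minimum height of a packing of $S$ over the base $[0,1]^{d-1}$, and by $h_{\max}$ the largest height in $S$. We use the following case of Steinberg's theorem.

**Lemma 2** (Steinberg [13]). *If $d=2$, then $H(S)\le2\max\{v(S),h_{\max}\}$.*

Items whose base sides all equal $1/2+\delta$ must be stacked, so for a set of such items

$$H(S)=v(S)/(1/2+\delta)^{d-1},\tag{4}$$

however small their heights are. Thus $2^{d-1}$ is the best coefficient of $v(S)$ that one can hope for.

### 3.1. A condition for every dimension

**Proposition 4.** *For every $d\ge2$,*

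$$H(S)\le\max\{2^{d-1}v(S),\ (2^{d+1}-6)\,h_{\max}\}.$$

Equivalently, suppose that each item fits into a given container and is at most $1/(2^{d+1}-6)$ times as high as the container. Then all items fit together whenever their total volume is at most $2^{1-d}$ times that of the container.

**Proof.** For $d=2$ this is Lemma 2. Let $d\ge3$, scale the heights so that $h_{\max}=1$, and put $\theta:=2^d-6\ge2$. Let $u_j$ be $2^{d-2}$ times the volume of the projection of item $j$. By induction,

$$\text{the projections of any } G\subseteq S \text{ fit within height } \max\{\theta,u(G)\}.\tag{5}$$

Define $c$ by $2c:=\max\{2^{d-1}v(S),\,2\theta+6\}$. We must show that $H(S)\le2c$. Note that $c\ge\theta+3\ge5$, and that the profile satisfies $\int_0^\infty y=2^{d-2}v(S)\le c$.

Take $s\in\{c-2,c\}$ and put $q:=2c-s-1$, so that $s\ge\theta+1$ and $q\ge\theta$. Partition $S$ according to the right endpoints of the intervals:

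$$A:=\{j:t_j\le s\},\qquad G:=\{j:s<t_j\le2c\},$$

$$G_k:=\{j:2c+kq<t_j\le2c+(k+1)q\}\quad(k\ge0).$$

By (5), $A$ fits within height $a:=\max\{\theta,u(A)\}\le s$. We claim that each of the other sets fits into a slab of height $2c-a$.

* Without its first item, $G_k$ has weight at most $q$. Using (5) and placing that item on top, we pack $G_k$ within height $q+1=2c-s\le2c-a$.
* If $u(A)\ge\theta$, then $u(G)\le2c-u(A)=2c-a$. Since $2c-a\ge c\ge\theta$, (5) proves the claim for $G$.
* If $u(A)<\theta$, then $a=\theta$. Without its first item, $G$ has weight at most $2c-s$, and $2c-s\ge\theta$. So $G$ fits within height $2c-s+1\le2c-a$.

The slab of $G$ has thickness at most $y(s)$, and that of $G_k$ has thickness at most $y(2c+kq)$. These slabs can stand side by side above $A$, giving $H(S)\le2c$, provided that

$$y(s)+\sum_{k\ge0}y(2c+kq)\le1.\tag{6}$$

It remains to show that (6) holds for one of the two values of $s$. Put $z:=y(2c)$ and $T:=\int_{2c}^\infty y$. If (6) fails for both values, then (2) gives

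$$y(c-2)>1-z-\frac T{c+1},\qquad y(c)>1-z-\frac T{c-1}.$$

Splitting the integral of the profile at $c-2$, $c$ and $2c$, we obtain

$$c\ \ge\ (c-2)\,y(c-2)+2\,y(c)+cz+T\ >\ c+T\Big(\frac3{c+1}-\frac2{c-1}\Big).$$

The last term is nonnegative because $c\ge5$, which is a contradiction. □

### 3.2. A sharper condition in high dimensions

The coefficient of $h_{\max}$ in Proposition 4 roughly doubles with each dimension. We now show that it can be made exponentially smaller than $2^{d-1}$. In this subsection we put

$$m:=d-1,\qquad u_j:=2^mv_j,\qquad \beta:=\frac{12}{11}\Big(\frac{23}{12}\Big)^m.$$

An item is *wide* if all its base sides exceed $1/2$.

We begin with a bound that has a small additive term. Rounding sides to the values $1/2^k$ or $1/(3\cdot2^k)$ and subdividing cells on demand is an idea from on-line packing, see Coppersmith and Raghavan [4]. We choose between the two families of values at random in each coordinate.

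**Lemma 3.** *If $h_{\max}\le1$, then $H(S)\le u(S)+\beta$. If in addition $S$ has no wide item, then $H(S)\le\frac{15}{16}u(S)+\beta$.*

**Proof.** Independently for $i=1,\dots,m$, let $Q_i$ be $\{1,2,4,8,\dots\}$ with probability $3/4$ and $\{1,3,6,12,\dots\}$ with probability $1/4$. In both sets each element divides the next. For $a\in(0,1]$, let $g_i(a)$ be the smallest number $1/q\ge a$ with $q\in Q_i$.

A *cell of type* $\mathbf q\in Q_1\times\dots\times Q_m$ is an $m$-dimensional box with sides $1/q_1,\dots,1/q_m$. We denote its volume by $|\mathbf q|$. For $\mathbf q\ne(1,\dots,1)$, the *parent* $\mathbf q'$ is obtained by replacing the last entry $q_i\neq1$ with its predecessor in $Q_i$. A cell of type $\mathbf q'$ can be sliced exactly into cells of type $\mathbf q$.

Process the items by nonincreasing height. Item $j$ requests a cell with sides $g_i(w_{ij})$, whose volume we call $\gamma_j$, and is placed on it. Requests are served as follows.

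* A request for type $(1,\dots,1)$ opens a new horizontal layer, as high as the current item, and receives its whole base.
* A request for another type $\mathbf q$ receives a free cell of that type if one exists. Otherwise we recursively request a cell of type $\mathbf q'$, slice it into cells of type $\mathbf q$, use one of them and declare the others free.

After each item, the base of every layer is tiled by occupied and free cells. The free cells of type $\mathbf q$ all come from a single slicing, so their total volume is at most $|\mathbf q'|-|\mathbf q|$. Fix $i$ and $q_1,\dots,q_{i-1}$, and sum this bound over the types whose last entry different from 1 is the $i$th. The sum telescopes to $1/(q_1\cdots q_{i-1})$. The total free volume is therefore always at most

$$F:=\sum_{i=1}^m\ \prod_{l<i}\Big(\sum_{q\in Q_l}\frac1q\Big).$$

The layers higher than $t$ are those opened by items higher than $t$, so their number is at most $F+\sum_{j:h_j>t}\gamma_j$. Integrating over $t\in[0,1]$ gives

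$$H(S)\le F+\sum_{j\in S}h_j\gamma_j.\tag{7}$$

We now take expectations. The mean of $\sum_{q\in Q_l}1/q$ is $\frac34\cdot2+\frac14\cdot\frac53=\frac{23}{12}$, so $\mathbb E F\le\beta$ by independence.

For $a>1/2$ we have $g_i(a)=1\le2a$. On the intervals $(\frac13,\frac12]$, $(\frac14,\frac13]$ and $(\frac16,\frac14]$, the mean of $g_i(a)$ is $\frac58$, $\frac{11}{24}$ and $\frac{13}{48}$, respectively. In each case this is at most $\frac{15}{16}\cdot2a$. The same bound follows for all $a\le1/6$, because there $g_i(a)=g_i(2a)/2$.

By independence, $\mathbb E\,h_j\gamma_j\le u_j$ for every item, and $\mathbb E\,h_j\gamma_j\le\frac{15}{16}u_j$ for every item that is not wide. Both claims now follow from (7). □

To remove the additive term, we use the following dichotomy. Either the saving on the items that are not wide pays for it, or the wide items form a tall stack that leaves room at its sides.

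**Proposition 5.** *For every $d\ge3$,*

$$H(S)\le\max\Big\{2^{d-1}v(S),\ 140\,(d-1)\Big(\frac{23}{12}\Big)^{d-1}h_{\max}\Big\}.$$

**Proof.** Scale the heights so that $h_{\max}=1$, and put $\bar H:=\max\{u(S),128m\beta\}$. Since $128\cdot\frac{12}{11}<140$, it suffices to show that $H(S)\le\bar H$. Let $W$ be the set of wide items, let $M:=S\setminus W$, and let $E:=u(W)-h(W)\ge0$.

If $h(W)+\frac{15}{16}u(M)+\beta\le\bar H$, we stack $W$ and pack $M$ above it by Lemma 3. Assume the contrary. Together with $u(W)+u(M)\le\bar H$, this gives $E+u(M)/16<\beta$, and hence

$$E<\beta,\qquad u(M)<16\beta,\qquad h(W)>\bar H-16\beta\ge\tfrac34\bar H.\tag{8}$$

For $j\in W$ put $e_j:=\max_{i\le m}w_{ij}-1/2$, so that $u_j\ge(1+2e_j)h_j$. Stack the items of $W$ from the bottom by nondecreasing $e_j$, with the base of item $j$ at $\prod_{i\le m}[0,w_{ij}]$. Let $\tau$ be the value $e_j$ of the first item whose top lies above $\bar H/2$.

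This item and its successors have total height more than $\bar H/4$, and all have $e_j\ge\tau$. Using also $E<\beta$, we get

$$E\ge\frac{\tau\bar H}2,\qquad \tau<\frac{2\beta}{\bar H}\le\frac1{64m}.\tag{9}$$

Partition $M$ into sets $M_0,M_1,\dots,M_m$, where $M_0$ consists of the items whose base sides all exceed $1/2-\tau$, and $w_{ij}\le1/2-\tau$ for $j\in M_i$, $i\ge1$.

For $j\in M_0$ we have $u_j\ge(1-2\tau)^mh_j\ge(1-2m\tau)h_j\ge h_j/2$. By (8) and (9),

$$h(M_0)-u(M_0)\le2m\tau\,h(M_0)\le4m\tau\,u(M_0)\le64m\beta\tau\le\frac{\tau\bar H}2\le E.$$

Thus $h(W)+h(M_0)\le u(W)+u(M_0)\le\bar H$, and $M_0$ can be stacked on top of $W$.

For $i\ge1$, the part of the strip with $x_i\ge1/2+\tau$ and $x_d\le\bar H/2$ is not used by the stack. Its width in direction $i$ is $1/2-\tau\ge1/4$. After rescaling this coordinate, Lemma 3 packs $M_i$ over the base of this part within height $4u(M_i)+\beta$. The sum of these heights over $i=1,\dots,m$ is at most

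$$64\beta+m\beta\le64m\beta\le\bar H/2,$$

since $m\ge2$. We can therefore give $M_1,\dots,M_m$ disjoint height ranges below $\bar H/2$, which completes the packing. □

### 3.3. Consequences for the lower bounds

Let $L_{\rm SPP}:=\max\{v(S),h_{\max}\}$ be the elementary lower bound for Strip Packing.

**Proposition 6.** *For every $d\ge2$,*

$$2^{d-1}\le r(L_{\rm SPP})\le3\cdot2^{d-2}-1.$$

*For every $d\ge250$, $r(L_{\rm SPP})=2^{d-1}$.*

**Proof.** The lower bound follows from (4).

For the upper bound, by scaling it suffices to show that $v(S)\le1$ and $h_{\max}\le1$ imply $H(S)\le H_d:=3\cdot2^{d-2}-1$. For $d=2$ this is Lemma 2. For $d\ge3$, form the sets $G_k$ and $C$ as in Lemma 1. By induction, each $G_k$ fits into a slab of height $H_{d-1}$ and thickness $y(k)$. Put the slab of $G_0$ at the bottom. By (3), the slabs of $G_1,G_2,\dots$ fit side by side above it, and the items of $C$ fit side by side on top. The total height is at most $2H_{d-1}+1=H_d$.

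The last claim follows from Proposition 5, because $140m(23/24)^m\le1$ for all $m\ge249$. Indeed, $249\ln(24/23)>10.59>\ln(140\cdot249)$, and $m(23/24)^m$ decreases for $m\ge24$. □

For $d=3$ the upper bound is 5, which matches the value obtained in [1].

In high dimensions, Proposition 5 also extends the formula of Proposition 3 far below $V=1$. Let $d\ge3$ and $k:=\lceil140(d-1)(23/12)^{d-1}\rceil$. Items with all sides at most 1 and total volume at most $2k/2^d$ fit within height $k$. We cut this packing at the integer heights, as in [2]. The items that are not cut occupy $k$ bins, and those crossing each of the $k-1$ cuts occupy one more bin, for a total of $2k-1$.

The proof of Proposition 3 now applies with the $2k$ least loaded bins in place of the $2^d$ least loaded ones. Hence the worst-case number of bins is $\lceil2^dV\rceil-1$ for every $V\ge2k/2^d$, and this threshold is $O(d\,(23/24)^d)$.

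## 4. Concluding remarks

For $d$KP and Bin Packing, cubes of side just above $1/2$ are a worst case for the one-dimensional relaxation in every dimension. For Strip Packing, the corresponding statement $r(L_{\rm SPP})=2^{d-1}$ holds for $d=2$ by Steinberg's theorem and for $d\ge250$ by Proposition 6. We have not proved it for $3\le d<250$. The number 250 was not optimized, but small dimensions seem to need a different argument. In particular, for $d=3$ the ratio remains between 4 and 5.

The formula $\lceil2^dV\rceil-1$ cannot hold for all $V>0$. Take $d$ plates, the $i$th being thin in direction $i$ and of unit length in all other directions. They need $d$ bins and have arbitrarily small volume. We do not know whether this is the only obstruction, that is, whether $\max\{d,\lceil2^dV\rceil-1\}$ bins always suffice.
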